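# THE VANISHING OVERLAP LIMIT OF DOMAIN DECOMPOSITION METHODS FOR TOTAL VARIATION DENOISING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating and parallel overlapping domain decomposition methods of Langer and Gaspoz are studied as the overlap width $\delta$ tends to zero. The setting is infinite dimensional, the interfaces are polygonal and may have cross points, and the partition of unity is obtained by rescaling fixed Lipschitz profiles. For every $L^2$ datum the iterates, with zero initialization and exact subdomain solves, converge strongly on the time scale $n\delta$ to an evolution on the nonoverlapping decomposition. This evolution is governed by a gradient flow and tends to the global minimizer. Unless the subdomains decouple, the number of iterations needed for a fixed small tolerance in the predual energy is asymptotic to $T/\delta$ for the alternating method and to $2MT/\delta$ for the parallel method with $M$ subdomains. The constant $T$ depends on the profile, although the overlap has disappeared. For a bisected rectangle and data varying only in the direction normal to the interface, $T$ is computed explicitly, and the affine profile is shown to be the only one that is optimal for all such data.

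**Key words.** domain decomposition, total variation minimization, small overlap, partition of unity, gradient flow, locally weighted total variation

**AMS subject classifications.** 65N55, 49M27, 49J45, 65K10, 94A08

## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, $g\in L^2(\Omega)$ a noisy image and $\alpha>0$. The model of Rudin, Osher and Fatemi [17] restores $g$ by

$$u^*=\operatorname*{arg\,min}_{u\in L^2(\Omega)}\ \frac12\|u-g\|_{L^2(\Omega)}^2+\alpha\int_\Omega|Du|. \tag{1.1}$$

Since $|Du|$ may charge an interface, this energy does not split over disjoint subdomains. Langer and Gaspoz [12], building on [7, 13], split it instead by means of a Lipschitz partition of unity $(\theta_k)_k$. Their subdomain problems are denoising problems with the regularizers $\alpha\int_\Omega\theta_k|Du|$. The construction needs an overlap of some width $\delta>0$.

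The role of $\delta$ is left unclear in [12]. After one discretization the overlap may be removed, which gives the convergent methods of Lee and Nam [13], derived from [10]. After another discretization, removing it produces an artificial edge [12, Section 3.3]. In the experiments of [12, Section 4.2], narrower overlaps even need fewer iterations. We therefore ask: *what do the infinite dimensional algorithms become as $\delta\to0$, and does the limit remember the partition of unity?*

The available theory gives upper bounds. For related predual algorithms, the energy error after $n$ iterations is bounded in [7, 9, 15] by a quantity of order $\delta^{-2}n^{-1}$. The alternating method of [12] is an instance of Dykstra's algorithm, and for two subdomains a bound of order $\delta^{-1}n^{-1}$ can be read off from the theory of alternating minimization; see [6]. Park [16] recently characterized the worst-case contraction factor of one sweep of successive subspace correction. For linear elliptic problems, condition number bounds of order $1/\delta$ and their sharpness are classical [3, 8]. For (1.1) we know of no identification of a limit and no asymptotic formula for the number of iterations.

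We show that one alternating sweep acts as a time step of length $\delta$ for a gradient flow on the interface. One parallel sweep with $M$ subdomains acts as a step of length $\delta/(2M)$ for the same flow (Theorem 3.3). This holds for all $g\in L^2(\Omega)$, for polygonal interfaces with cross points, and for partitions of unity given by rescaled Lipschitz profiles. It yields the leading term of the iteration count for each datum for which the subdomains do not decouple (Corollary 3.4). The boundedness hypothesis on the auxiliary sequences made in [12] is not used.

The state of the flow keeps a variable across the vanished overlap, and the profile of the partition of unity survives as an obstacle for it. For the affine profile used in [12] this variable drops out. What remains is the steepest descent of the predual energy as a function of the normal flux on the interface. A finite element version of this reduced energy was introduced by Lee, Park and Park [14]. For one-dimensional data on a bisected rectangle we solve the flow for every profile, and the affine one is the fastest (Theorem 4.3). For an edge of high contrast, the cost of a profile is proportional to the total variation of its derivative. The estimates cited above involve only its Lipschitz constant.

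The proof borrows from Mosco convergence of convex functionals [1] and from the energy-dissipation method of Sandier and Serfaty [18]. A continuous-time limit of a domain decomposition method was obtained by Bonafini, Medina and Schmitzer [2] for optimal transport, where the subdomains rather than the overlaps shrink. The particular difficulty here is that a sweep is not a minimizing movement step. Moreover, the mixed terms of the alternating method do not telescope where three subdomains meet. We remove these regions by test fields that depend on the iterate, and show afterwards that no energy concentrates there.

Section 2 describes the algorithms and the limit problem. The passage to the limit is carried out in Section 3, and profiles are compared in Section 4.

## 2. Domain Decomposition Algorithms with Small Overlap

### 2.1. Basic terminology

The norm and inner product of $L^2(\Omega)$ are written $\|\cdot\|$ and $(\cdot,\cdot)$. We set

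$$E(u):=\tfrac12\|u\|^2,\qquad K:=\{\mathbf p\in H_0(\operatorname{div},\Omega):|\mathbf p|\le\alpha\text{ a.e.}\}.$$

By duality, $u^*$ minimizes $E$ on the convex set $g+\operatorname{div}K$; see [12]. Hence

$$\tfrac12\|u-u^*\|^2\le E(u)-E(u^*)\qquad\text{for }u\in g+\operatorname{div}K. \tag{2.1}$$

The set $K\cap C_c^\infty(\Omega,\mathbb R^2)$ is dense in $K$ for the $H(\operatorname{div})$ norm [11].

We use the following facts from [4, Chapter III]. Let $H$ be a Hilbert space and let $\Phi:H\to[0,\infty]$ be convex and lower semicontinuous with $\Phi(0)<\infty$. On every interval $[0,T]$ there is exactly one $S\in H^1(0,T;H)$ with $S(0)=0$ such that, for a.e. $t$,

$$(\dot S(t),S(t)-\zeta)_H+\Phi(S(t))\le\Phi(\zeta)\qquad\text{for all }\zeta\in H. \tag{2.2}$$

We call $S$ the *gradient flow* of $\Phi$. For all $t>0$ and $\zeta\in H$ it satisfies

$$\Phi(S(t))=\Phi(0)-\int_0^t\|\dot S\|_H^2,\qquad \Phi(S(t))\le\Phi(\zeta)+\frac{\|\zeta\|_H^2}{2t}. \tag{2.3}$$

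### 2.2. Preliminaries

Let $\Gamma\subset\Omega$ be a finite union of disjoint open segments, called *edges*, and let $Z$ be the set of their endpoints. We assume that $\Omega\setminus Z$ is the disjoint union of $\Gamma$ and of open sets $D_1,\dots,D_M$, with $M\ge2$. These sets need not be connected, so that $M$ may be a number of colours.

Each edge is assumed to separate two sets $D_i$ and $D_j$ with $i<j$. On and near an edge, the letters $i,j$ always denote these two indices, $\boldsymbol\nu$ is the unit normal pointing into $D_j$, and $\mathbf t$ is a unit tangent. Each edge carries a *profile*, that is, a Lipschitz function $\vartheta:[0,1]\to[0,1]$ with $\vartheta(0)=0$ and $\vartheta(1)=1$.

For small $\delta>0$ let $\theta_1^\delta,\dots,\theta_M^\delta\ge0$ be Lipschitz functions with sum one. Throughout the paper we assume that there are numbers $\rho_\delta\to0$ with the following properties, where $\Gamma^\delta:=\{s\in\Gamma:\operatorname{dist}(s,Z)>\rho_\delta\}$.

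(a) The map $X(s,y):=s+\delta(y-\frac12)\boldsymbol\nu$ is injective on $\Gamma^\delta\times(0,1)$, and its image, the *layer* $L^\delta$, lies in $\Omega$.

(b) On $\Gamma^\delta\times(0,1)$ we have $\theta_j^\delta\circ X=\vartheta(y)$ and $\theta_i^\delta\circ X=1-\vartheta(y)$.

(c) If $x\in D_k\setminus L^\delta$ and $\operatorname{dist}(x,Z)>2\rho_\delta$, then $\theta_k^\delta(x)=1$.

No particular shape is prescribed near $Z$. The stripes of [12, Section 4.1] with equal overlaps, and their tensor products, satisfy (a)–(c) with $\rho_\delta=\delta$.

A *cutoff* is a smooth function $\chi:\mathbb R^2\to[0,1]$ vanishing near $Z$. Since points have zero capacity in the plane, there is a sequence of cutoffs along which

$$\chi\to1\ \text{ pointwise outside }Z,\qquad\|\nabla\chi\|\to0. \tag{2.4}$$

Consequently $K\cap C_c^\infty(\Omega\setminus Z,\mathbb R^2)$ is also dense in $K$.

Let $\varphi$ be smooth with compact support in an edge, and let $\mathbf p\in K$. The function $\omega_{\mathbf p}(\xi):=\int_\Gamma\varphi(s)\,\mathbf p(s+\xi\boldsymbol\nu)\cdot\boldsymbol\nu\,ds$ is of class $H^1$ near $\xi=0$, with

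$$\omega_{\mathbf p}'(\xi)=\int_\Gamma\varphi(s)\operatorname{div}\mathbf p(s+\xi\boldsymbol\nu)+\varphi'(s)\,\mathbf p(s+\xi\boldsymbol\nu)\cdot\mathbf t\;ds. \tag{2.5}$$

The identity $\omega_{\mathbf p}(0)=\int_\Gamma\varphi\,\gamma\mathbf p$ defines the normal trace $\gamma\mathbf p$, and $|\gamma\mathbf p|\le\alpha$. By (2.5), weak $H(\operatorname{div})$ convergence in $K$ implies weak $L^2(\Gamma)$ convergence of the traces.

### 2.3. Alternating and parallel algorithm

Let $K_k:=\{\mathbf p\in H_0(\operatorname{div},\Omega):|\mathbf p|\le\alpha\theta_k^\delta\text{ a.e.}\}$. The weighted total variation $\alpha\int_\Omega\theta_k^\delta|Du|$ is understood as $\sup_{\mathbf p\in K_k}(u,\operatorname{div}\mathbf p)$. We treat Algorithms 2.4 and 2.5 of [12] together by setting

$$(m,\kappa):=\begin{cases}(1,1)&\text{alternating version},\\ (M,2M)&\text{parallel version},\end{cases}\qquad\tau:=\delta/\kappa .$$

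**Algorithm 2.1** (Langer and Gaspoz). Start from $v_k^0=0$ and $u^0=g$. For $n=0,1,\dots$ and $k=1,\dots,M$ compute

$$\begin{aligned}
f_k^{n+1}&=\begin{cases}g+\sum_{l<k}v_l^{n+1}+\sum_{l>k}v_l^n&\text{(alternating)},\\ g+\sum_{l\ne k}v_l^n&\text{(parallel)},\end{cases}\\
u_k^{n+1}&=\operatorname*{arg\,min}_{u\in L^2(\Omega)}\ \tfrac12\|u-f_k^{n+1}\|^2+\alpha\int_\Omega\theta_k^\delta|Du|,\\
v_k^{n+1}&=v_k^n+\tfrac1m\big(u_k^{n+1}-f_k^{n+1}-v_k^n\big),
\end{aligned}$$

and after each sweep set $u^{n+1}=g+\sum_kv_k^{n+1}$.

The dependence of the iterates on $\delta$ is suppressed. Write $d_k^n:=v_k^{n+1}-v_k^n$. Then $u_k^{n+1}=u^n+e_k^n$, where

$$e_k^n:=\sum_{l\le k}d_l^n\quad\text{(alternating)},\qquad e_k^n:=Md_k^n\quad\text{(parallel)}.$$

By [12, Theorem 2.5], $u_k^{n+1}$ is the element of least norm in $f_k^{n+1}+\operatorname{div}K_k$. Thus $v_k^n+md_k^n\in\operatorname{div}K_k$ and

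$$(u^n+e_k^n,\ v_k^n+md_k^n-w)\le0\qquad\text{for all }w\in\operatorname{div}K_k. \tag{2.6}$$

We call a tuple $(v_k)_k$ *admissible* if $v_k\in\operatorname{div}K_k$ for all $k$. By convexity, $(v_k^n)_k$ is admissible. In an admissible tuple only $v_i$ and $v_j$ can be nonzero on the layer, and only $v_k$ can be nonzero on the set described in (c).

From now on $H:=L^2(\Gamma\times(0,1))$. For $v\in L^2(L^\delta)$ we define $Rv\in H$ as $\delta\,v\circ X$ on $\Gamma^\delta\times(0,1)$ and as zero elsewhere. Then

$$(Rv,Rw)_H=\delta\int_{L^\delta}vw\,dx. \tag{2.7}$$

The rescaled state of the algorithm is $\sigma^n:=\frac12R(v_j^n-v_i^n)$.

**Lemma 2.1.** *The numbers $a_n:=E(u^n)-E(u^{n+1})$ satisfy*

$$\sum_k\|d_k^n\|^2\le2a_n,\qquad\|\sigma^{n+1}-\sigma^n\|_H^2\le\tau a_n,\qquad\sum_na_n\le E(g). \tag{2.8}$$

*In particular $\|u^n\|\le\|g\|$ and $\|v_k^n\|\le\sqrt n\,\|g\|$.*

*Proof.* Take $w=v_k^n$ in (2.6) and sum over $k$. Omitting the index $n$ on the right, we get

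$$a_n\ge\int_\Omega Q,\qquad Q:=\sum_ke_kd_k-\frac12\Big(\sum_kd_k\Big)^2.$$

In the alternating case $Q=\frac12\sum_kd_k^2$. In the parallel case $Q\ge\frac M2\sum_kd_k^2$, and on the layer

$$Q=\tfrac M2(d_j-d_i)^2+\tfrac{M-1}2(d_i+d_j)^2.$$

In both cases $Q\ge\frac12\sum_kd_k^2$ in $\Omega$ and $Q\ge\frac\kappa4(d_j-d_i)^2$ in $L^\delta$. Together with (2.7) this gives the first two bounds. The others follow by summation and the Cauchy–Schwarz inequality. ∎

### 2.4. The limit problem

For $\lambda\in L^2(\Gamma)$ let

$$F(\lambda):=\inf\{E(g+\operatorname{div}\mathbf p):\mathbf p\in K,\ \gamma\mathbf p=\lambda\},\qquad\inf\emptyset=\infty. \tag{2.9}$$

The functional $F$ is convex. By weak compactness in $H(\operatorname{div})$ it is lower semicontinuous, and the infimum is attained when it is finite. By strict convexity all minimizers give the same image $U(\lambda):=g+\operatorname{div}\mathbf p$.

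Once the flux $\lambda$ is prescribed, (2.9) consists of independent problems on the disjoint sets $D_k$. In particular, $U(0)$ is the result of denoising without any flux through $\Gamma$. We say that the subdomains *decouple* if $U(0)=u^*$. Otherwise $F(0)>E(u^*)$.

For $\sigma\in H$ put $q_\sigma(s,y):=\int_0^y\sigma(s,y')\,dy'$ and $\lambda_\sigma:=q_\sigma(\cdot,1)$. Consider the closed convex set

$$\mathcal C:=\{\sigma\in H:\ |q_\sigma|\le\alpha\vartheta,\ \ |\lambda_\sigma-q_\sigma|\le\alpha(1-\vartheta)\}$$

and the convex, lower semicontinuous functional

$$\Phi(\sigma):=\begin{cases}F(\lambda_\sigma)&\text{if }\sigma\in\mathcal C,\\ \infty&\text{otherwise}.\end{cases} \tag{2.10}$$

Here $q_\sigma$ and $\lambda_\sigma-q_\sigma$ represent the parts of the flux carried by subdomains $j$ and $i$ at relative depth $y$ in the overlap. Note that $\Phi(0)=F(0)\le E(g)$. Let $S$ be the gradient flow of $\Phi$, and define

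$$\lambda(t):=\lambda_{S(t)},\qquad u(t):=U(\lambda(t)),\qquad u(\infty):=u^*. \tag{2.11}$$

**Proposition 2.2.** *The function $t\mapsto E(u(t))=\Phi(S(t))$ is continuous and nonincreasing. It decreases strictly as long as it exceeds $E(u^*)$. Moreover,*

$$\tfrac12\|u(t)-u^*\|^2\le E(u(t))-E(u^*)\le\frac{\alpha^2\|\vartheta'\|_H^2}{2t}. \tag{2.12}$$

*Proof.* Let $u^*=g+\operatorname{div}\mathbf p^*$ with $\mathbf p^*\in K$. Then $\zeta:=\vartheta'\,\gamma\mathbf p^*$ belongs to $\mathcal C$, and $\Phi(\zeta)=E(u^*)=\min\Phi$. Continuity, monotonicity and (2.12) follow from (2.1) and (2.3). If $\Phi(S)$ is constant on an interval, then $\dot S=0$ there, so $S$ minimizes $\Phi$ by (2.2). ∎

## 3. The Vanishing Overlap Limit

### 3.1. Approximation of the layer

The next two lemmas show that $\Phi$ describes the limits of admissible tuples.

**Lemma 3.1.** *Let $\delta\to0$ along a sequence, and let $(v_k)_k$ be admissible tuples, depending on $\delta$, such that $g+\sum_kv_k\rightharpoonup u$ in $L^2(\Omega)$ and $\frac12R(v_j-v_i)\rightharpoonup\sigma$ in $H$. Then $\sigma\in\mathcal C$, and $u=g+\operatorname{div}\mathbf p$ for some $\mathbf p\in K$ with $\gamma\mathbf p=\lambda_\sigma$. In particular $\Phi(\sigma)\le E(u)$.*

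*Proof.* Write $v_k=\operatorname{div}\mathbf p_k$ with $\mathbf p_k\in K_k$. Along a subsequence, $\sum_k\mathbf p_k$ converges weakly in $H(\operatorname{div})$ to some $\mathbf p\in K$, and $u=g+\operatorname{div}\mathbf p$. By (2.7), $R(v_i+v_j)\to0$. Hence $Rv_j\rightharpoonup\sigma$ and $Rv_i\rightharpoonup-\sigma$.

Fix $\varphi$ as in (2.5) and put $\xi_y:=\delta(y-\frac12)$. For small $\delta$ and all $y\in[0,1]$, property (b) and continuity give

$$|\omega_{\mathbf p_j}(\xi_y)|\le\alpha\vartheta(y)\|\varphi\|_{L^1},\qquad|\omega_{\mathbf p_i}(\xi_y)|\le\alpha(1-\vartheta(y))\|\varphi\|_{L^1}. \tag{3.1}$$

Thus $\omega_{\mathbf p_j}(\xi_0)=\omega_{\mathbf p_i}(\xi_1)=0$. We integrate (2.5) from these points. The tangential terms contribute $O(\delta)$, since $|\mathbf p_k|\le\alpha$. Therefore

$$\omega_{\mathbf p_j}(\xi_y)\to\int_\Gamma\varphi\,q_\sigma(\cdot,y),\qquad\omega_{\mathbf p_i}(\xi_y)\to\int_\Gamma\varphi\,\big(\lambda_\sigma-q_\sigma(\cdot,y)\big).$$

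Now (3.1) shows that $\sigma\in\mathcal C$. Adding the two limits at $y=\frac12$ gives $\gamma\mathbf p=\lambda_\sigma$. ∎

**Lemma 3.2.** *Let $\Phi(\zeta)<\infty$ and $\varepsilon>0$. There are $\tilde\zeta\in H$ with $\|\tilde\zeta-\zeta\|_H\le\varepsilon$ and, for all small $\delta$, admissible tuples $(w_k)_k$ such that $u_w:=g+\sum_kw_k$ satisfies $E(u_w)\le\Phi(\zeta)+\varepsilon$ and*

$$\|Rw_j-\tilde\zeta\|_H+\|Rw_i+\tilde\zeta\|_H=O(\delta),\qquad\|w_k\|_{L^2(\Omega\setminus L^\delta)}=O(1). \tag{3.2}$$

*Proof.* Let $\lambda:=\lambda_\zeta$ and let $\mathbf p$ be a minimizer in (2.9). Choose $\mathbf p^l\in K\cap C_c^\infty(\Omega\setminus Z,\mathbb R^2)$ converging to $\mathbf p$ in $H(\operatorname{div})$. By Mazur's lemma we may assume that $\gamma\mathbf p^l\to\lambda$ strongly in $L^2(\Gamma)$.

Fix $l$ and $\eta\in(0,1)$. Put $\mathbf z:=(1-\eta)\mathbf p^l$, and $z:=\mathbf z\cdot\boldsymbol\nu$ in the layer. Let $c(s):=1-\eta$ if

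$$|\gamma\mathbf p^l(s)-\lambda(s)|\le\eta\alpha\quad\text{and}\quad\operatorname{dist}(s,Z)>1/l,$$

and $c(s):=0$ otherwise. Since $z\circ X=\gamma\mathbf z+O(\delta)$ uniformly, for small $\delta$ we have

$$c\alpha+|z-c\lambda|\le\alpha\qquad\text{in }L^\delta. \tag{3.3}$$

Outside the layer we set $\mathbf r_k:=1_{D_k}\mathbf z$. In the layer we set $\mathbf r_k:=0$ for $k\ne i,j$ and, in the coordinates $(s,y)$,

$$\mathbf r_j:=\big[c\,q_\zeta+\vartheta\,(z-c\lambda)\big]\boldsymbol\nu,\qquad\mathbf r_i:=\big[c\,(\lambda-q_\zeta)+(1-\vartheta)(z-c\lambda)\big]\boldsymbol\nu .$$

These fields vanish in a fixed neighbourhood of $Z\cup\partial\Omega$, and their normal components are continuous at $y=0$ and $y=1$. Inside the layer their divergences involve only normal derivatives. Hence they belong to $H_0(\operatorname{div},\Omega)$. From $\zeta\in\mathcal C$, (3.3), (b) and (c) we obtain $\mathbf r_k\in K_k$ for small $\delta$.

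Let $w_k:=\operatorname{div}\mathbf r_k$. Differentiation gives (3.2) with

$$\tilde\zeta:=c\,\zeta+\vartheta'\,(\gamma\mathbf z-c\lambda).$$

Moreover, $\sum_kw_k=\operatorname{div}\mathbf z-1_{L^\delta}\,\partial_s(\mathbf z\cdot\mathbf t)$ tends to $\operatorname{div}\mathbf z$ in $L^2(\Omega)$ as $\delta\to0$. As $l\to\infty$ we have $c\to1-\eta$ in measure, so $\tilde\zeta\to(1-\eta)\zeta$ in $H$. Also $\operatorname{div}\mathbf z\to(1-\eta)\operatorname{div}\mathbf p$. It remains to choose first $\eta$ small and then $l$ large. ∎

### 3.2. Convergence

**Theorem 3.3.** *Let $g\in L^2(\Omega)$, and let the decomposition and the partitions of unity be as in Section 2.2. Consider either version of Algorithm 2.1. If $\delta\to0$ and $n_\delta\,\delta/\kappa\to t\in(0,\infty]$, then*

$$u^{n_\delta}\to u(t)\qquad\text{strongly in }L^2(\Omega),$$

*where $u(t)$ is defined by (2.11).*

*Proof.* It suffices to show that every sequence $\delta\to0$ has a subsequence along which the assertion holds. Constants $C$ depend only on $\|g\|$, $\alpha$ and $M$. Constants $C'$ may also depend on the construction in Lemma 3.2, but not on $n$ or $\delta$.

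*Step 1: Compactness.* Let $\sigma_\delta$ be the piecewise affine function with $\sigma_\delta(n\tau)=\sigma^n$, and let $u_\delta(t):=u^{\lfloor t/\tau\rfloor}$. By (2.8),

$$\int_{n\tau}^{N\tau}\|\dot\sigma_\delta\|_H^2\le E(u^n)-E(u^N)\qquad\text{for }n\le N. \tag{3.4}$$

Along a subsequence, $\sigma_\delta\rightharpoonup\sigma$ in $H^1(0,T;H)$ and $u_\delta\rightharpoonup\bar u$ in $L^2(0,T;L^2(\Omega))$ for every $T$. We have $\sigma(0)=0$, and $\sigma^n\rightharpoonup\sigma(t)$ whenever $n\tau\to t<\infty$.

Averages of $(v_k^{\lfloor t/\tau\rfloor})_k$ over a fixed time interval are admissible. We apply Lemma 3.1 to these averages and then shrink the interval to a Lebesgue point of $\bar u$. Since $\Phi$ is lower semicontinuous,

$$\Phi(\sigma(t))\le E(\bar u(t))\qquad\text{for a.e. }t. \tag{3.5}$$

*Step 2: A localized inequality for one sweep.* Let $\tilde\zeta$ and $w_k=\operatorname{div}\mathbf r_k$ be given by Lemma 3.2. Let $\chi$ be a cutoff or the constant one. Write $v_k^n+md_k^n=\operatorname{div}\hat{\mathbf p}_k$ with $\hat{\mathbf p}_k\in K_k$. The field $\chi\mathbf r_k+(1-\chi)\hat{\mathbf p}_k$ belongs to $K_k$, and we insert its divergence into (2.6). Since $|\hat{\mathbf p}_k-\mathbf r_k|\le2\alpha$ and $\|u^n+e_k^n\|\le C$, this yields

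$$\big(u^n+e_k^n,\ \chi(v_k^n+md_k^n-w_k)\big)\le C\|\nabla\chi\|.$$

We sum over $k$ and use (2.8) and the pointwise inequality $u^n(u^n-u_w)\ge\frac12|u^n|^2-\frac12|u_w|^2$. The result is

$$\frac12\int_\Omega\chi|u^n|^2+\sum_k\big(e_k^n,\chi(v_k^n-w_k)\big)\le E(u_w)+C\|\nabla\chi\|+C\sqrt{a_n}. \tag{3.6}$$

Now let $\chi$ be a cutoff, and let $\delta$ be so small that $\chi=0$ within distance $2\rho_\delta$ of $Z$. Outside the layer we then have $\chi(v_k^n-w_k)=\chi1_{D_k}(u^n-u_w)$. This region contributes at most $C'\sqrt{a_n}$ in absolute value to the sum in (3.6).

In the layer define

$$b^n:=v_j^n\quad\text{(alternating)},\qquad b^n:=\tfrac12(v_j^n-v_i^n)\quad\text{(parallel)}.$$

In both cases

$$e_j^n-e_i^n=\kappa\,(b^{n+1}-b^n)\qquad\text{in }L^\delta. \tag{3.7}$$

Because $v_i^n+v_j^n=u^n-g$ there, the functions $v_j^n-b^n$ and $v_i^n+b^n$ are bounded in $L^2(L^\delta)$. By (3.2), the same holds for $w_j-\delta^{-1}\tilde\zeta\circ X^{-1}$ and $w_i+\delta^{-1}\tilde\zeta\circ X^{-1}$. Up to an error $C'\sqrt{a_n}$, we may therefore replace $v_j^n-w_j$ in (3.6) by $b^n-\delta^{-1}\tilde\zeta\circ X^{-1}$, and $v_i^n-w_i$ by its negative.

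Put $\beta^n:=Rb^n$ and $\chi_\delta:=\chi\circ X$. Multiplying (3.6) by $\tau$ and using (2.7) and (3.7), we obtain

$$\big(\beta^{n+1}-\beta^n,\chi_\delta(\beta^n-\tilde\zeta)\big)_H+\frac\tau2\int_\Omega\chi|u^n|^2\le\tau\big(\Phi(\zeta)+\varepsilon+C\|\nabla\chi\|+C'\sqrt{a_n}\big). \tag{3.8}$$

By (2.7) and (2.8) we also have $\|\beta^n-\sigma^n\|_H\le C\sqrt\delta$ and $\|\beta^{n+1}-\beta^n\|_H^2\le C\delta a_n$.

*Step 3: Identification of $\sigma$.* Let $0=t_0<\dots<t_P=T$. Let $\zeta(\cdot)$ be a step function with value $\zeta_l$ on $[t_{l-1},t_l)$, where $\Phi(\zeta_l)<\infty$. We apply (3.8) with $\zeta_l$ for $\lfloor t_{l-1}/\tau\rfloor\le n<\lfloor t_l/\tau\rfloor$, and sum over all $n<N:=\lfloor T/\tau\rfloor$. The terms containing $\tilde\zeta_l$ telescope. Furthermore,

$$\sum_{n<N}(\beta^{n+1}-\beta^n,\chi_\delta\beta^n)_H=\tfrac12(\beta^N,\chi_\delta\beta^N)_H+O(\delta),\qquad\tau\sum_{n<N}\sqrt{a_n}\le\sqrt{\tau TE(g)}.$$

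Since $\chi_\delta\to\chi|_\Gamma$ uniformly, weak lower semicontinuity gives

$$\begin{aligned}
\tfrac12\big(\sigma(T),\chi\sigma(T)\big)_H&-\sum_l\big(\sigma(t_l)-\sigma(t_{l-1}),\chi\tilde\zeta_l\big)_H+\frac12\int_0^T\!\!\int_\Omega\chi\bar u^2\\
&\le\int_0^T\Phi(\zeta)\,dt+T\varepsilon+CT\|\nabla\chi\|.
\end{aligned}$$

We let $\varepsilon\to0$ and then let $\chi$ run through the sequence (2.4). With (3.5) we find

$$\int_0^T(\dot\sigma,\sigma-\zeta)_H+\Phi(\sigma)-\Phi(\zeta)\,dt\le0. \tag{3.9}$$

Choose $\zeta_l$ as the mean of $S$ over $[t_{l-1},t_l]$ and refine the partition. By Jensen's inequality, (3.9) then holds with $\zeta=S$. Adding the integral of (2.2) with $\zeta=\sigma(t)$ gives $\frac12\|\sigma(T)-S(T)\|_H^2\le0$. Hence $\sigma=S$.

*Step 4: The initial energy.* We claim that

$$\limsup_{\delta\to0}E(u_\delta(t'))\le\Phi(0)\qquad\text{for every }t'>0. \tag{3.10}$$

Apply Lemma 3.2 with $\zeta=0$ and $\varepsilon^2<t'$. For small $\delta$, (2.7) and (3.2) give $\|w_k\|\le2\varepsilon\delta^{-1/2}$. Thus $\|v_k^n-w_k\|\le C\sqrt n$ for $n\ge\varepsilon^2/\delta$. For these $n$, inequality (3.6) with $\chi\equiv1$ yields

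$$E(u^n)\le\Phi(0)+\varepsilon+C\sqrt{na_n}.$$

The sum of $1/n$ over $\varepsilon^2/\delta\le n\le t'/\tau$ tends to $\log(\kappa t'/\varepsilon^2)$. As $\sum_na_n\le E(g)$, for small $\delta$ some $n$ in this range satisfies $na_n\le C/\log(\kappa t'/\varepsilon^2)$. By monotonicity, $E(u_\delta(t'))\le E(u^n)$. Letting $\delta\to0$ and then $\varepsilon\to0$ proves (3.10).

*Step 5: Strong convergence.* Let $n_\delta\tau\to t<\infty$ and $0<t'<t$. From (3.4), (3.10) and weak lower semicontinuity we get

$$\limsup_{\delta\to0}E(u^{n_\delta})\le\Phi(0)-\int_{t'}^t\|\dot S\|_H^2 .$$

As $t'\to0$, the right-hand side tends to $\Phi(S(t))=F(\lambda(t))$ by (2.3). On the other hand, by Lemma 3.1, every weak accumulation point of $(u^{n_\delta})$ has the form $g+\operatorname{div}\mathbf p$ with $\mathbf p\in K$ and $\gamma\mathbf p=\lambda(t)$. It must therefore equal $U(\lambda(t))$. The norms converge as well, so the convergence is strong.

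If $t=\infty$, monotonicity and the case just treated give $\limsup E(u^{n_\delta})\le E(u(T))$ for every $T>0$. The assertion follows from (2.12) and (2.1). ∎

### 3.3. Number of iterations

For $0<\varepsilon<F(0)-E(u^*)$, Proposition 2.2 provides a unique $T(\varepsilon)\in(0,\infty)$ with $E(u(T(\varepsilon)))=E(u^*)+\varepsilon$. Let $N_\delta(\varepsilon)$ be the least $n$ with $E(u^n)\le E(u^*)+\varepsilon$.

**Corollary 3.4.** *In the setting of Theorem 3.3, suppose that the subdomains do not decouple. For $0<\varepsilon<F(0)-E(u^*)$,*

$$\lim_{\delta\to0}\delta N_\delta(\varepsilon)=\begin{cases}T(\varepsilon)&\text{for the alternating version},\\ 2M\,T(\varepsilon)&\text{for the parallel version}.\end{cases}$$

*Moreover, if $\delta n_\delta\to0$, then $u^*$ is not a weak accumulation point of $(u^{n_\delta})$.*

*Proof.* Apply Theorem 3.3 at times slightly below and slightly above $T(\varepsilon)$, and use the monotonicity of $E(u^n)$. This gives the limit. If $\delta n_\delta\to0$, then $\sigma^{n_\delta}\to0$ by (2.8). By Lemma 3.1, every weak accumulation point then has energy at least $F(0)>E(u^*)$. ∎

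*Remark 3.5.* The limit does not depend on the order of the subdomains. Interchanging $i$ and $j$ on an edge reverses $\boldsymbol\nu$ and replaces $\vartheta(y)$ by $1-\vartheta(1-y)$. The isometry $\sigma(s,y)\mapsto-\sigma(s,1-y)$ on that edge carries one functional (2.10) into the other.

*Remark 3.6.* The experiments of [12, Section 4.2] stop the alternating method when $\|u_M^n-u_{M-1}^n\|=\|d_M^{n-1}\|$ falls below a tolerance $\mathrm{tol}$. By (2.8) this happens within $1+\|g\|^2/\mathrm{tol}^2$ iterations, whatever $\delta$ is. By Corollary 3.4, for fixed $\mathrm{tol}$ the output stays away from $u^*$ as $\delta\to0$, unless the subdomains decouple. Counts obtained with this rule for different overlaps therefore need not correspond to equal accuracy.

## 4. Choice of the Partition of Unity

We use the following observation twice. Let $\Pi$ be an orthogonal projection in $H$ with $\Phi\circ\Pi\le\Phi$. Then (2.2) with $\zeta=\Pi S(t)$ shows that $\|S-\Pi S\|_H$ is nonincreasing. Hence $S=\Pi S$, and $S$ is the gradient flow of the restriction of $\Phi$ to the range of $\Pi$.

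### 4.1. The affine profile

**Proposition 4.1.** *If $\vartheta(y)=y$ on every edge, then $\lambda(\cdot)$ is the gradient flow of $F$ in $L^2(\Gamma)$, that is,*

$$\dot\lambda\in-\partial F(\lambda),\qquad\lambda(0)=0 .$$

*Moreover, $\|u(t)-u^*\|^2\le\alpha^2|\Gamma|/t$, where $|\Gamma|$ is the length of the interface.*

*Proof.* Let $\Pi\sigma:=\lambda_\sigma$, regarded as a function independent of $y$. Such a function belongs to $\mathcal C$ exactly when its modulus is at most $\alpha$, which holds whenever $F(\lambda_\sigma)<\infty$. Thus $\Phi\circ\Pi\le\Phi$, and the restriction of $\Phi$ is $F$. The estimate is (2.12). ∎

### 4.2. General profiles

Let $\Omega=(-1,1)\times(0,1)$ and $\Gamma=\{0\}\times(0,1)$, and let $D_1$ and $D_2$ be the left and right halves of $\Omega$. Assume that $g$ depends only on $x_1$.

For $\mathbf p=(p^1,p^2)\in K$, the field $(\int_0^1p^1dx_2,\,0)$ also belongs to $K$. Its divergence and its trace are the $x_2$-averages of those of $\mathbf p$. This is clear for smooth compactly supported fields and extends by density. Hence averaging along $\Gamma$ does not increase $\Phi$. In this subsection we may therefore take $H=L^2(0,1)$ and regard $F$ as a function of a constant flux $\mu\in[-\alpha,\alpha]$, with minimum $E(u^*)$.

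The field $(\mu(1-|x_1|),0)$ shows that $F(\mu)$ is finite, so $F$ is continuous on $[-\alpha,\alpha]$. It is strictly convex, because $U(\mu)$ determines $\mu=\int_{D_1}(U(\mu)-g)$. Let $\mu^*$ be its minimizer.

We extend $\vartheta$, and the other continuous functions on $[0,1]$ below, by constants to $\mathbb R$. Define

$$V(\vartheta):=|\vartheta''|(\mathbb R),$$

the total variation of $\vartheta'$ on $\mathbb R$, which may be infinite. Since $V(\vartheta)\ge2\|\vartheta'\|_\infty\ge2$, we have $V(\vartheta)=2$ exactly for the affine profile.

For $0\le\mu<\alpha$ let $Q_\mu$ minimize $\int_0^1|Q'|^2$ subject to

$$Q(0)=0,\qquad Q(1)=\mu,\qquad\mu-\alpha(1-\vartheta)\le Q\le\alpha\vartheta. \tag{4.1}$$

The function $\mu\vartheta$ is feasible, and $Q_0=0$. Put $B(\mu):=\frac12|Q_\mu''|(\mathbb R)$. For the affine profile, $Q_\mu=\mu\vartheta$ and $B(\mu)=\mu$.

Problem (4.1) is a taut string problem. The nesting of contact sets used in the next proof is familiar from the one-dimensional total variation flow [5].

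**Lemma 4.2.** *The function $B$ is locally Lipschitz on $[0,\alpha)$, with $B'\ge1$ a.e. and $\lim_{\mu\to\alpha}B(\mu)=\alpha V(\vartheta)/2$. Moreover $Q_\mu'\in\mathcal C$, and for $0\le\tilde\mu<\mu<\alpha$ and $\zeta\in\mathcal C$,*

$$\|Q_\mu'-Q_{\tilde\mu}'\|_\infty\le B(\mu)-B(\tilde\mu), \tag{4.2}$$

$$(Q_\mu'-Q_{\tilde\mu}',\ \zeta-Q_\mu')_H\ge\big(B(\mu)-B(\tilde\mu)\big)(\lambda_\zeta-\mu). \tag{4.3}$$

*Proof.* Let $A_\mu^+\supset(-\infty,0]$ and $A_\mu^-\supset[1,\infty)$ be the sets on which $Q_\mu$ equals the upper and the lower obstacle, respectively. They are closed and disjoint. By one-sided variations, $Q_\mu$ is locally convex on $(0,1)\setminus A_\mu^-$ and locally concave on $(0,1)\setminus A_\mu^+$.

Put $\phi:=Q_\mu-Q_{\tilde\mu}$. Solutions of double obstacle problems depend monotonically on the obstacles and the boundary values. Comparing $Q_\mu$ with $Q_{\tilde\mu}$ and with $Q_{\tilde\mu}+\mu-\tilde\mu$ gives

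$$0\le\phi\le\mu-\tilde\mu.$$

For $\tilde\mu=0$ this says $0\le Q_\mu\le\mu$, so $Q_\mu'\in\mathcal C$. In general it shows that $A_{\tilde\mu}^\pm\subset A_\mu^\pm$, that $\phi=0$ on $A_{\tilde\mu}^+$, and that $\phi=\mu-\tilde\mu$ on $A_{\tilde\mu}^-$.

Consider a point outside $A_\mu^-$. If $\phi>0$ there, the point lies outside both contact sets of $Q_{\tilde\mu}$. Then $Q_{\tilde\mu}$ is affine near it, and $\phi$ is convex near it. If $\phi=0$ there, the midpoint inequality at that point holds because $\phi\ge0$. Hence $\phi$ is locally convex on $\mathbb R\setminus A_\mu^-$. The same argument for $\mu-\tilde\mu-\phi$ shows that $\phi$ is locally concave on $\mathbb R\setminus A_\mu^+$.

Thus $\phi''$ is a finite measure of total mass zero. It is nonnegative on $A_\mu^+$, nonpositive on $A_\mu^-$, and zero elsewhere. Taking $\tilde\mu=0$ gives $B(\mu)=Q_\mu''(A_\mu^+)$. By the nesting of the contact sets,

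$$\phi''(A_\mu^+)=-\phi''(A_\mu^-)=B(\mu)-B(\tilde\mu). \tag{4.4}$$

Since $\phi'$ has compact support, we obtain $\mu-\tilde\mu\le\|\phi'\|_\infty\le B(\mu)-B(\tilde\mu)$. This proves (4.2) and the lower bound on the difference quotients of $B$.

For $\mu\le\mu_0<\alpha$ choose a smooth $\psi_0$ that equals one on $A_{\mu_0}^+$ and zero on $A_{\mu_0}^-$. Then

$$B(\mu)-B(\tilde\mu)=\int\psi_0\,d\phi''=\int\psi_0''\,\phi\le\|\psi_0''\|_{L^1}(\mu-\tilde\mu),$$

so $B$ is locally Lipschitz.

For $\zeta\in\mathcal C$ the function $\psi:=q_\zeta-Q_\mu$ satisfies $\psi\le0$ on $A_\mu^+$ and $\psi\ge\lambda_\zeta-\mu$ on $A_\mu^-$. Inequality (4.3) follows from $\int\phi'\psi'=-\int\psi\,d\phi''$ and (4.4).

Finally, $Q_\mu\to\alpha\vartheta$ uniformly as $\mu\to\alpha$. Lower semicontinuity gives $\lim B(\mu)\ge\alpha V(\vartheta)/2$. For the converse assume $V(\vartheta)<\infty$. The function $e:=\alpha\vartheta-Q_\mu$ takes values in $[0,\alpha-\mu]$. It equals $0$ on $A_\mu^+$ and $\alpha-\mu$ on $A_\mu^-$. Therefore

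$$(\alpha-\mu)B(\mu)=\int Q_\mu'e'\le\int\alpha\vartheta'e'=-\alpha\int e\,d\vartheta''\le(\alpha-\mu)\,\frac{\alpha V(\vartheta)}2 .\qquad∎$$

If the subdomains do not decouple, then $\mu^*\ne0$. Replacing $g$ by $-g$ if necessary, we may assume $\mu^*>0$. We write $T_\vartheta(\varepsilon)$ for the constant of Corollary 3.4, and $T_{\rm aff}(\varepsilon)$ for its value with the affine profile.

**Theorem 4.3.** *In the setting of this subsection, let $\mu^*>0$ and $0<\varepsilon<F(0)-F(\mu^*)$. Define $\mu_\varepsilon\in(0,\mu^*)$ by $F(\mu_\varepsilon)=F(\mu^*)+\varepsilon$. Then, for every profile $\vartheta$,*

$$T_\vartheta(\varepsilon)=\int_0^{\mu_\varepsilon}\frac{B'(\mu)}{|F'(\mu)|}\,d\mu\ \ge\ T_{\rm aff}(\varepsilon). \tag{4.5}$$

*For $g=h\operatorname{sign}x_1$ with $h>\alpha$, the inequality is strict for all small $\varepsilon$ unless $\vartheta$ is affine, and*

$$\frac{\alpha V(\vartheta)}{4h}\le\lim_{\varepsilon\to0}T_\vartheta(\varepsilon)\le\frac{\alpha V(\vartheta)}{4(h-\alpha)}. \tag{4.6}$$

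*Proof.* On $[0,\mu_\varepsilon]$ both $B'$ and $-F'$ lie a.e. between positive constants. Hence $\mu\mapsto\int_0^\mu B'/|F'|$ is bi-Lipschitz there. Let $\mu(t)$ be its inverse, so that $\frac d{dt}B(\mu(t))=-F'(\mu(t))$ a.e.

By (4.2), $\sigma(t):=Q_{\mu(t)}'$ is a Lipschitz curve in $\mathcal C$ with $\sigma(0)=0$. Taking backward difference quotients in (4.3), we find for a.e. $t$ and all $\zeta\in\mathcal C$ that

$$(\dot\sigma,\zeta-\sigma)_H\ge-F'(\mu)(\lambda_\zeta-\mu)\ge F(\mu)-F(\lambda_\zeta).$$

This is (2.2). By uniqueness, $S=\sigma$ and $\lambda(t)=\mu(t)$, which proves the formula in (4.5). The inequality follows from $B'\ge1$, since $F$ does not depend on $\vartheta$.

Let $g=h\operatorname{sign}x_1$. If $\gamma\mathbf p=\mu$, then $g+\operatorname{div}\mathbf p$ has mean $\mu-h$ on $D_1$ and mean $h-\mu$ on $D_2$. So $F(\mu)\ge(h-\mu)^2$, and the field $(\mu(1-|x_1|),0)$ gives equality. Thus $\mu^*=\alpha$ and $|F'(\mu)|=2(h-\mu)$. Now (4.6) follows from $\int_0^\alpha B'=\alpha V(\vartheta)/2$. If $\vartheta$ is not affine, this integral exceeds $\alpha$. Then $B'>1$ on a set of positive measure, which gives the strict inequality. ∎

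*Example 4.4.* Consider the edge $g=h\operatorname{sign}x_1$, and let successively $\delta\to0$, $\varepsilon\to0$ and $h\to\infty$. By Corollary 3.4 and (4.6), the ratio of the iteration counts for $\vartheta$ and for the affine profile tends to $V(\vartheta)/2$. This ratio is $3/2$ for $\vartheta(y)=3y^2-2y^3$ and $\pi/2$ for $\vartheta(y)=\sin^2(\pi y/2)$. It is infinite whenever $\vartheta'$ has unbounded variation, even if $\|\vartheta'\|_\infty$ is arbitrarily close to one.

## 5. Conclusion

For polygonal decompositions and rescaled Lipschitz profiles, the methods of Langer and Gaspoz have a nonoverlapping limit in the infinite dimensional setting. It appears once the number of iterations is scaled like $1/\delta$, and it is an evolution in continuous time that converges to the solution of (1.1). The alternating and the parallel method follow the same trajectory, with speeds in the ratio $2M:1$. The profile of the partition of unity remains in the limit as a constraint.

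We have not obtained a rate in $\delta$ in Theorem 3.3. The optimality of the affine profile is proved only in the setting of Section 4.2, and we do not know whether it holds for every image. The proof also uses that the accumulated corrections $v_k^n$ stay in $\operatorname{div}K_k$. It therefore does not cover the algorithms of [7, 9], which split the predual variable anew in each sweep.

## REFERENCES

[1] H. Attouch. *Variational Convergence for Functions and Operators*. Pitman, Boston, 1984.

[2] M. Bonafini, I. Medina, and B. Schmitzer. Asymptotic analysis of domain decomposition for optimal transport. arXiv:2106.08084, 2021.

[3] S. C. Brenner. Lower bounds for two-level additive Schwarz preconditioners with small overlap. *SIAM J. Sci. Comput.*, 21:1657–1669, 2000.

[4] H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, Amsterdam, 1973.

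[5] A. Briani, A. Chambolle, M. Novaga, and G. Orlandi. On the gradient flow of a one-homogeneous functional. *Confluentes Math.*, 3:617–635, 2011.

[6] A. Chambolle and T. Pock. A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions. *SMAI J. Comput. Math.*, 1:29–54, 2015.

[7] H. Chang, X.-C. Tai, L.-L. Wang, and D. Yang. Convergence rate of overlapping domain decomposition methods for the Rudin–Osher–Fatemi model based on a dual formulation. *SIAM J. Imaging Sci.*, 8:564–591, 2015.

[8] M. Dryja and O. B. Widlund. Domain decomposition algorithms with small overlap. *SIAM J. Sci. Comput.*, 15:604–620, 1994.

[9] S. Hilb and A. Langer. A general decomposition method for a convex problem related to total variation minimization. *SMAI J. Comput. Math.*, 11:693–726, 2025.

[10] M. Hintermüller and A. Langer. Non-overlapping domain decomposition methods for dual total variation based image denoising. *J. Sci. Comput.*, 62:456–481, 2015.

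[11] M. Hintermüller and C. N. Rautenberg. On the density of classes of closed convex sets with pointwise constraints in Sobolev spaces. *J. Math. Anal. Appl.*, 426:585–593, 2015.

[12] A. Langer and F. Gaspoz. Overlapping domain decomposition methods for total variation denoising. *SIAM J. Numer. Anal.*, 57:1411–1444, 2019.

[13] C.-O. Lee and C. Nam. Primal domain decomposition methods for the total variation minimization, based on dual decomposition. *SIAM J. Sci. Comput.*, 39:B403–B423, 2017.

[14] C.-O. Lee, E.-H. Park, and J. Park. A finite element approach for the dual Rudin–Osher–Fatemi model and its nonoverlapping domain decomposition methods. *SIAM J. Sci. Comput.*, 41:B205–B228, 2019.

[15] J. Park. Pseudo-linear convergence of an additive Schwarz method for dual total variation minimization. *Electron. Trans. Numer. Anal.*, 54:176–197, 2021.

[16] J. Park. A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization. Preprint, arXiv:2612.49630.

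[17] L. I. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D*, 60:259–268, 1992.

[18] E. Sandier and S. Serfaty. Gamma-convergence of gradient flows with applications to Ginzburg–Landau. *Comm. Pure Appl. Math.*, 57:1627–1672, 2004.
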